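# In sparse spherical spin glasses, the computational gap closes exactly when the external field reaches the inverse coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by Cosse's work on sparse recovery from quadratic measurements with linear terms, we study the maximization of the Gaussian Hamiltonian $\lambda\langle c,x\rangle+(1-\lambda)\langle A,xx^T\rangle$ over unit vectors of $\mathbb R^n$ with at most $k$ nonzero entries, none larger than $\mu/\sqrt k$, where $1\ll k\ll n$. We show that this model has a critical field $\lambda_c=1/(1+\sqrt{\mu^2-1})$. For $\lambda\ge\lambda_c$, a greedy algorithm with decaying amplitudes reaches the ground state energy to leading order. For $\lambda<\lambda_c$ it reaches an explicit smaller value, and no stable algorithm, in particular no polynomial of degree $o(k\log(n/k))$, does better. The result extends to every mixed $p$-spin model. In particular, none of these models has a gap once the bound on the entries is dropped. The lower bound is obtained by peeling a vector of high energy down to a frozen core, and by showing through hypercontractivity that such cores cannot be found stably.

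## 1 Introduction

### 1.1 Sparse spin glasses, external field and computational gap

A basic question about a random objective is whether its maximum can be approached efficiently. For mixed $p$-spin Hamiltonians on the whole sphere the picture is precise. The algorithms of [17, 15] reach an explicit energy, which Lipschitz algorithms cannot exceed [11]. For pure models with $p\ge3$ this energy lies strictly below the ground state. A strong external field removes the gap, and even leaves the landscape with only two critical points [3].

Under a sparsity constraint, most attention has gone to flat vectors without field, that is, to finding a submatrix of large average in a Gaussian matrix [4]. Gamarnik and Li [10] gave a greedy algorithm that attains a fraction $2\sqrt2/3$ of the optimum, and found an overlap gap at a somewhat higher level. Bhamidi, Gamarnik and Gong [5] proved that $2\sqrt2/3$ is optimal among online algorithms, and obtained the fraction $2\sqrt p/(p+1)$ for tensors of order $p$. When the amplitudes are free, the optimum of the quadratic model is a sparse eigenvalue, whose size is studied in [6].

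Cosse [7] brings sparsity and an external field together. He recovers a sparse unit vector from independent measurements of the form
$$\lambda\langle c,x\rangle+(1-\lambda)\langle A,xx^T\rangle,\tag{1}$$
with a guarantee that depends on the field $\lambda$ and on the coherence of the vector (see also [8]). His motivation is the critical field of [3], which concerns the unconstrained sphere. The constrained Hamiltonian itself is not studied there. It does have a meaning for recovery: the correlation between the measurements of $x$ and an independent unit noise vector has the law of (1).

This suggests the following question. *Does the Hamiltonian (1) have a critical field when it is restricted to sparse vectors of bounded coherence? More precisely, **how strong must the field be for the ground state energy to become reachable?*** We find that the normalized field must reach the inverse of the coherence.

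We work with a general mixture. Let $G=(A_1,\dots,A_P)$, where $A_p\in(\mathbb R^n)^{\otimes p}$ and all entries are independent standard Gaussians. Fix $\gamma_p\ge0$ with $\sum_p\gamma_p^2=1$ and set
$$H(x)=\sum_{p=1}^P\gamma_p\langle A_p,x^{\otimes p}\rangle,\qquad \xi(q)=\sum_{p=1}^P\gamma_p^2q^p .$$
Then $\mathbb EH(x)H(y)=\xi(\langle x,y\rangle)$. We call $h=\gamma_1=\sqrt{\xi'(0)}$ the field. Up to scaling, (1) is the case $\xi(q)=h^2q+(1-h^2)q^2$ with $h=\lambda/\sqrt{\lambda^2+(1-\lambda)^2}$.

Throughout, $k\to\infty$ and $k/n\to0$. We write
$$L=\log(n/k),\qquad N=kL,$$
so that $k=o(N)$. The Euclidean norm is $\|\cdot\|$, and "whp" means with probability $1-o(1)$. For $1\le t\le n$ we will often use
$$\#\{S\subset[n]:|S|\le t\}\le(en/t)^t\le e^{tL+k}.\tag{2}$$
Let $\|G\|_\star$ be the largest value of $|\langle A_p,u_1\otimes\dots\otimes u_p\rangle|$ over $p\le P$ and unit vectors $u_1,\dots,u_p$ supported in a common set of size at most $4k$. If $|I|\le4k$ and $y,y'$ lie in the unit ball of $\mathbb R^I$, multilinearity gives
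$$|H(y)-H(y')|+\|\nabla_IH(y)-\nabla_IH(y')\|\le C\|G\|_\star\|y-y'\|,\qquad\|\nabla_IH(y)\|\le C\|G\|_\star.\tag{3}$$

The ground state energy shows no transition at leading order.

**Proposition 1.** *Whp $\|G\|_\star\le C\sqrt N$. Moreover, the maximum of $H$ over all $k$-sparse unit vectors, and its maximum over the vectors $k^{-1/2}\mathbf 1_S$ with $|S|=k$, are both $(1+o(1))\sqrt{2N}$ whp.*

*Proof.* On a fixed support of size at most $4k$, a net argument bounds the expected injective norm of each $A_p$ by $C\sqrt k$. This norm, and the maximum of $H$ over unit vectors with that support, are 1-Lipschitz functions of $G$. Gaussian concentration and (2) give the upper bounds.

For the lower bound, note that $\xi(q)\le q$ on $[0,1]$. By the Sudakov–Fernique inequality, $\mathbb E\max_SH(k^{-1/2}\mathbf 1_S)\ge k^{-1/2}\,\mathbb E\max_S\langle g,\mathbf 1_S\rangle$ for a standard Gaussian vector $g$. Choosing the largest entry of $g$ in each of $k$ blocks of size $\lfloor n/k\rfloor$ shows that the right side is at least $(1-o(1))\sqrt{2N}$. Concentration concludes. ∎

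### 1.2 Main results

As in [7], we measure the coherence of a $k$-sparse unit vector by $\sqrt k\|x\|_\infty$. For fixed $\mu\in[1,\infty]$ let
$$\mathcal X_\mu=\{x\in\mathbb S^{n-1}:\ |\mathrm{supp}\,x|\le k,\ \sqrt k\|x\|_\infty\le\mu\},$$
$$\mathsf{ALG}(\xi,\mu)=\max\Big\{\int_0^1v(q)\sqrt{\xi'(q)}\,dq\ :\ \int_0^1v^2\le1,\quad v\ge1/\mu\Big\}.\tag{4}$$

An algorithm is a measurable map $\mathcal A(G,\omega)\in\mathbb R^n$, where $\omega$ is independent randomness. Given an independent copy $\tilde G$ of $G$, let
$$G'=(1-\delta)G+\sqrt{2\delta-\delta^2}\,\tilde G.$$
We call $\mathcal A$ *stable* if there is a sequence $\delta\to0$ with $N\delta\to\infty$ such that $\|\mathcal A(G,\omega)-\mathcal A(G',\omega)\|\to0$ in probability.

If $\mathcal A$ is a polynomial of degree $D\ge 1$ in $G$, its Hermite expansion gives $\mathbb E\|\mathcal A(G)-\mathcal A(G')\|^2\le2D\delta\,\mathbb E\|\mathcal A\|^2$. Under the usual normalization $\mathbb E\|\mathcal A\|^2=O(1)$ [9], every polynomial of degree $D=o(N)$ is therefore stable, with $\delta=(ND)^{-1/2}$.

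**Theorem 1.** *Fix $\xi$ and $\mu\in[1,\infty]$, and write $\mathsf{ALG}=\mathsf{ALG}(\xi,\mu)$.*

*(i) A polynomial time algorithm returns $x\in\mathcal X_\mu$ with $H(x)\ge(\mathsf{ALG}-o(1))\sqrt{2N}$ whp. If $L=k^{o(1)}$, then for every $\varepsilon>0$ the level $\mathsf{ALG}-\varepsilon$ is reached by a stable algorithm, whose output is whp within $o(1)$ of a polynomial of degree at most $\sqrt k$.*

*(ii) For every $\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. For every stable algorithm, whp all $x\in\mathcal X_\mu$ within distance $\varepsilon_0$ of its output satisfy $H(x)\le(\mathsf{ALG}+\varepsilon)\sqrt{2N}$.*

*(iii) We have $\mathsf{ALG}\le1$, with equality if and only if $h\ge1/\mu$.*

For the model (1), the gap thus closes exactly at
$$\lambda_c=\frac1{1+\sqrt{\mu^2-1}}.$$
For $\lambda<\lambda_c$, integrating the maximizer found in Section 2 gives
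$$\mathsf{ALG}=\frac1{\mu(1-h^2)}\Big(\frac{s^{3/2}-h^3}3+\frac{(2-h^2)^2-s^2}{4\sqrt s}\Big),$$
where $s$ is the smaller root of $(s-h^2)^2=4(1-h^2)(\mu^2s-1)$.

The two extreme values of $\mu$ deserve mention. For $\mu=\infty$ no mixture has a gap, even without field, in contrast with the dense case. For instance, the largest $k$-sparse eigenvalue of a Gaussian symmetric matrix is attained up to a factor $1-o(1)$ in polynomial time.

For $\mu=1$ every nonlinear mixture has a gap, and $\mathsf{ALG}=\int_0^1\sqrt{\xi'}$. Our algorithm returns nonnegative vectors, so the threshold for the largest average principal subtensor is $2\sqrt p/(p+1)$. This is the constant found in [5] for online algorithms in the non-principal problem. Here it holds for all stable algorithms and up to degree $o(N)$, which is the scale of exhaustive search.

Part (ii) follows from a finer statement. Given $x\in\mathcal X_\mu$, list its nonzero entries by decreasing magnitude and cut $[0,1]$ into consecutive intervals of lengths $x_j^2$. Let $v_x$ equal $1/(\sqrt k|x_j|)$ on the interval of $j$, and put
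$$\Gamma(x)=\int_0^1v_x\sqrt{\xi'}.$$

**Theorem 2.** *Fix $\xi$, $\mu<\infty$ and $\varepsilon>0$. There is $\varepsilon_0>0$ such that, for every stable algorithm, whp all $x\in\mathcal X_\mu$ within distance $\varepsilon_0$ of its output satisfy*
$$H(x)\le(\Gamma(x)+\varepsilon)\sqrt{2N}.$$

The function $v_x$ is feasible for (4), so Theorem 2 gives Theorem 1(ii) for $\mu<\infty$. For $\mu=\infty$, part (ii) follows from part (iii) and Proposition 1.

Since $\int(v_x-\sqrt{\xi'})^2\le2-2\Gamma(x)$, Theorem 2 also says that all near-ground states found stably have the same amplitude profile, $v_x\approx\sqrt{\xi'}$. For a nonlinear mixture, the flat near-ground states of Proposition 1 stay out of reach at every field. The critical field is the point at which the one reachable profile fits under the coherence bound.

These lower bounds are unconditional for stable algorithms. As usual, they are evidence, and not a proof, of hardness for all polynomial time algorithms.

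Several of our ideas have precedents. Decaying amplitudes are used in sparse regression codes [18], and the integral in (4) has the form of the algorithmic threshold of the continuous random energy model [2]. Huang and Sellke [12] proved that stable local optima of dense spin glasses are hard to find, and Sellke [16] deduced tight low degree hardness for pure spherical models. We follow this two-step plan with different arguments. Our peeling resembles the extraction of frozen cores in random formulas [1], and the chain in Lemma 4 adapts Wein's forbidden structure [19]. To our knowledge, the passage from small clusters to hardness in Section 3.1 is new. It needs neither a branching overlap gap nor concentration of overlaps.

Section 2 proves parts (i) and (iii). Section 3 shows that frozen vectors cannot be found stably. Section 4 reduces Theorem 2 to that case. From now on $C$ denotes constants that depend only on $\xi$ and $\mu$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters.

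## 2 Reaching the level $\mathsf{ALG}(\xi,\mu)$

We first solve (4). Put $v_\star=\max(1/\mu,\alpha\sqrt{\xi'})$. The integral $\int v_\star^2$ is at most 1 for $\alpha=\xi'(1)^{-1/2}$ and at least 1 for $\alpha=1$, so it equals 1 for some $\alpha>0$. For each $q$, the value $v_\star(q)$ maximizes $2\alpha v\sqrt{\xi'(q)}-v^2$ over $v\ge1/\mu$. Integrating shows that $v_\star$ is optimal.

Since $\int\xi'=1$, we have
$$1-\mathsf{ALG}=\tfrac12\int_0^1\big(v_\star-\sqrt{\xi'}\big)^2 .$$
Thus $\mathsf{ALG}=1$ exactly when $\sqrt{\xi'}$ is feasible. As $\xi'$ is nondecreasing, this means $h\ge1/\mu$, which proves Theorem 1(iii).

Define $q_j$ by $\int_0^{q_j}v_\star^2=j/k$, and set $a_j=\sqrt{q_j-q_{j-1}}$ for $1\le j\le k$. Then $\sum_ja_j^2=1$ and $a_j\le\mu/\sqrt k$. Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. For a parameter $K\le k$, group consecutive blocks into rounds of $\lceil k/K\rceil$ blocks, the last round possibly being shorter.

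The algorithm starts from $0$ and treats the rounds in order. Let $y$ be the vector built in the previous rounds. In each block $j$ of the current round, it selects the coordinate $i_j$ that maximizes $\partial_iH(y)$, breaking ties by index, and gives it the value $a_j$. The output $x$ lies in $\mathcal X_\mu$.

**Proposition 2.** *Whp $H(x)\ge(\mathsf{ALG}-\varepsilon_K-o(1))\sqrt{2N}$, where $\varepsilon_K\to0$ as $K\to\infty$. If $K$ is fixed and $L=k^{o(1)}$, then $\mathbb E\|x(G)-x(G')\|^2\to0$ for $\delta=k^{-1/2}$.*

*Proof.* Let $\bar q_j=\|y\|^2$ at the start of the round of block $j$. For $i$ in the current round, $\partial_iH(y)$ involves the entries of $G$ with one index equal to $i$ and all others in $\mathrm{supp}\,y$. These entries have not been read before, and they are disjoint for distinct $i$. Given the past, the derivatives are therefore i.i.d. $\mathcal N(0,\xi'(\bar q_j))$. It follows that
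$$H(x)=\sum_ja_j\sqrt{\xi'(\bar q_j)}\,M_j+E,$$
where the $M_j$ are independent maxima of $\lfloor n/k\rfloor$ standard Gaussians. The term $E$ collects the monomials with at least two indices, counted with multiplicity, in the latest round they meet. Those entries are never read, so $E$ is conditionally a centered Gaussian of variance at most 1.

We have $\mathbb EM_j=(1-o(1))\sqrt{2L}$ and $\mathrm{Var}\,M_j\le1$, so the sum has bounded variance. By Cauchy–Schwarz, $a_j\ge\sqrt k\int_{q_{j-1}}^{q_j}v_\star$. The interval of values of $q$ covered by one round shrinks uniformly as $K\to\infty$. Uniform continuity of $\sqrt{\xi'}$ now gives the first claim.

Next run the algorithm on $G$ and $G'$. Let $d_r$ be the squared distance between the two vectors after $r$ rounds. Given the first $r-1$ rounds, the pairs of derivatives in a block $j$ of round $r$ are i.i.d. Gaussian pairs with equal variances and correlation
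$$\cos\theta=(1-\delta)\,\xi'(\bar q_j-d_{r-1}/2)/\xi'(\bar q_j).$$
Hence $\theta=O(\sqrt{\delta+d_{r-1}})$. (If $r=1$ and $h=0$, all derivatives vanish and the two runs agree.)

View the normalized pairs as projections of standard Gaussian points in the plane on two directions at angle $\theta$. The two maximizers differ only if an edge of the convex hull has its outer normal between these directions. The hull of $m$ such points has $O(\sqrt{\log m})$ edges in expectation [14]. By rotation invariance, the maximizers differ with probability $O(\theta\sqrt L)$. Thus
$$\mathbb Ed_r\le\mathbb Ed_{r-1}+O\Big(\sqrt{L(\delta+\mathbb Ed_{r-1})}\Big),$$
and induction gives $\mathbb Ed_r\le k^{-2^{-r-1}+o(1)}$. ∎

Taking $K=k$, or a large constant $K$, gives the two algorithms of Theorem 1(i). For the second one, we have $1-(1-\delta)^d\ge1/2$ whenever $d>1/\delta$. The Hermite components of $x(G)$ of degree above $\sqrt k$ therefore have total weight $o(1)$, and truncation gives the announced polynomial.

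## 3 Hardness in the setting of frozen vectors

From here on $\mu<\infty$. Fix $\eta\in(0,1/4]$. We write $C_\eta$ for constants that depend on $\xi,\mu,\eta$ only. We then fix $\kappa\in(0,\eta]$, sufficiently small in terms of $\xi,\mu,\eta$.

### 3.1 Proof outline

Consider the finite sets
$$\mathcal Y_0=\Big\{y\in\tfrac\eta{\sqrt k}\mathbb Z^n:\ |\mathrm{supp}\,y|\le2k,\ \|y\|_\infty\le\tfrac\mu{\sqrt k},\ \|y\|\le1\Big\},\qquad\mathcal Y=\{y\in\mathcal Y_0:\|y\|\ge\eta\}.$$
By (2), $|\mathcal Y_0|\le e^{2N+O(k)}$. Let $d(y,y')$ be the number of coordinates where $y$ and $y'$ differ. Two elements of $\mathcal Y$ are *adjacent* if $d(y,y')\le\kappa k$.

For $y\ne0$ and $j\in\mathrm{supp}\,y$, define the local field
$$u_j(y)=\frac{\mathrm{sign}(y_j)\,\partial_jH(y)}{\sqrt{2L\,\xi'(\|y\|^2)}}.$$
On this scale, a greedy choice produces a local field close to 1. The gradient $\nabla H(y)$ has covariance $\xi'(\|y\|^2)I+\xi''(\|y\|^2)yy^T$, and $q\xi''(q)\le(P-1)\xi'(q)$. For fixed $y$ and $T\subset\mathrm{supp}\,y$, this gives
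$$\mathrm{Cov}\,(u_j(y))_{j\in T}\preceq\frac1{2L}\Big(1+(P-1)\frac{\|y_T\|^2}{\|y\|^2}\Big)I\preceq\frac P{2L}I.\tag{5}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1+\eta]$ and 0 on $[1+2\eta,\infty)$. Since $\phi\ge0$, we have $\phi'^2\le2\|\phi''\|_\infty\phi$. The quantity
$$\Psi_y(G)=\sum_{j\in\mathrm{supp}\,y}\phi(u_j(y))$$
is a smooth count of the coordinates whose local field does not exceed the greedy level. We call $y\in\mathcal Y$ *frozen* if $\Psi_y\le\kappa k$, and a *core* if $\Psi_y\le\kappa k/2$. A *cluster* is a connected component of the set of frozen vectors.

**Proposition 3.** *Let $\delta\to0$ and $N\delta\to\infty$. Uniformly over measurable maps $Y$,*
$$\mathbb P\big(Y(G)\text{ is a core for }G,\ \ Y(G')\text{ is a core for }G',\ \text{ and they are adjacent}\big)=o(1).$$

The proof uses three lemmas, proved in Section 3.2. They say that clusters are small, that a given vector is rarely frozen, and that $\Psi$ grows slowly under noise.

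**Lemma 4.** *Whp every cluster has at most $e^{11\kappa N/\eta}$ elements.*

**Lemma 5.** *Let $c_0=\eta^2/(5P\mu^2)$. For large $n$, each fixed $y\in\mathcal Y$ is frozen with probability at most $e^{-c_0N}$.*

**Lemma 6.** *Let $\beta=100/\eta$. For large $n$, whenever $y$ is frozen for $G$,*
$$\mathbb E\big[e^{\beta L(\Psi_y(G')-\Psi_y(G))}\,\big|\,G\big]\le e^{c_0\delta N/8}.$$

*Proof of Proposition 3.* We spread $Y(G)$ into a probability measure $\pi_G$ on its cluster. We then bound the affinity between $\pi_G$ and $\pi_{G'}$ from both sides.

*The measure.* Give each $y\in\mathcal Y$ the resistance
$$\varrho_y=1+\exp\big(\beta L(\Psi_y-\kappa k/2)\big).$$
Cores have resistance at most 2. Suppose that $Y(G)$ is a core. Let $R_y\ge1$ be the least total resistance of a path in $\mathcal Y$ from $Y(G)$ to $y$, both ends included. Put
$$R_*=e^{50\kappa N/\eta},\qquad w_y=\frac{\mathbf 1\{R_y\le R_*\}}{R_y},\qquad Z=\sum_yw_y,\qquad\pi_G(y)=\frac{w_y}Z.$$
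The term $y=Y(G)$ shows that $Z\ge1/2$. If $Y(G)$ is not a core, put $\pi_G=0$. Primes denote the same objects for $G'$.

A vector of resistance at most $R_*$ is frozen. Hence $\pi_G$ is supported on the cluster of $Y(G)$. On the event of Lemma 4,
$$\pi_G\{y:R_y>\sqrt{R_*}\}\le2e^{11\kappa N/\eta}\,e^{-25\kappa N/\eta}=o(1).\tag{6}$$

*Upper bound.* Gaussian hypercontractivity [13, Section 11.1] states that $\mathbb Ef(G)f(G')\le\|f\|_{2-\delta}^2$ for $f\ge0$. By Hölder's inequality, this is at most $\mathbb P(f\ne0)^{\delta/2}\,\mathbb Ef^2$. Apply this to $f(G)=\sqrt{\pi_G(y)}$, use Lemma 5, and sum over $y$. We obtain
$$\mathbb E\sum_y\sqrt{\pi_G(y)\pi_{G'}(y)}\le e^{-c_0\delta N/2}.\tag{7}$$

*Lower bound.* For each $y$ in the support of $\pi_G$, fix a path that attains $R_y$, chosen as a function of $G$ alone. Let $\hat R_y$ be the total resistance of the same path under $G'$. All its vertices are frozen for $G$, so Lemma 6 gives $\mathbb E[\hat R_y\mid G]\le e^{c_0\delta N/8}R_y$. Set
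$$\Lambda=e^{c_0\delta N/4},\qquad\mathcal D=\{y:R_y\le\sqrt{R_*},\ \hat R_y\le\Lambda R_y\}.$$
By (6), Markov's inequality and $\delta N\to\infty$, we have $\mathbb E\,\pi_G(\mathcal D^c)=o(1)$. Thus whp $\pi_G(\mathcal D^c)\le1/2$. The pair $(G,G')$ is exchangeable, so the same holds with the two roles reversed.

Assume these two bounds and the event of the proposition. We may prepend the core $Y(G')$ to any path that starts at $Y(G)$. For $y\in\mathcal D$ this gives
$$R'_y\le2+\hat R_y\le3\Lambda R_y\le R_*,$$
where the last step uses $\delta\to0$. So $w'_y\ge w_y/(3\Lambda)$ on $\mathcal D$, and therefore $Z'\ge Z/(6\Lambda)$. Symmetrically, $Z\ge Z'/(6\Lambda)$. It follows that $\pi_{G'}\ge\pi_G/(18\Lambda^2)$ on $\mathcal D$, and
$$\sum_y\sqrt{\pi_G(y)\pi_{G'}(y)}\ge\frac1{9\Lambda}.$$
By (7), the probability in the statement is at most $o(1)+9e^{-c_0\delta N/4}=o(1)$. None of these estimates depends on $Y$. ∎

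### 3.2 Auxiliary results

#### 3.2.1 Proof of Lemma 4

Let $t_0=10\kappa k/\eta$ and $M=\lceil1/\kappa\rceil$. Given a cluster, choose a member $y_0$ and put $W_0=\mathrm{supp}\,y_0$.

Suppose that some member has at least $t_0$ nonzero coordinates outside $W_{i-1}$. Along a path in the cluster from $y_0$ to this member, the number of such coordinates starts at 0 and changes by at most $\kappa k$ per step. So there is a frozen $y_i$ for which $T_i=\mathrm{supp}\,y_i\setminus W_{i-1}$ satisfies $t_0\le|T_i|\le2t_0$. Put $W_i=W_{i-1}\cup T_i$. Since $y_i$ is frozen, there is $T_i'\subset T_i$ with
$$|T_i'|\ge|T_i|-\kappa k\ge(1-\eta/10)|T_i|,\qquad X_i:=\sum_{j\in T_i'}u_j(y_i)\ge(1+\eta)|T_i'|.\tag{8}$$

We claim that whp no such chain has length $M$. Fix deterministic $y_0,\dots,y_M$ and $T'_1,\dots,T'_M$ that obey the size constraints. The Gaussian variable $X_i$ involves only entries of $G$ with all indices in $W_i$ and at least one index in $T_i$. These families of entries are disjoint, so the $X_i$ are independent.

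We have $\|(y_i)_{T_i}\|^2\le20\mu^2\kappa/\eta$ and $\|y_i\|\ge\eta$. For small $\kappa$, (5) gives $\mathrm{Var}\,X_i\le(1+\eta/10)|T_i'|/(2L)$. The probability that (8) holds for all $i$ is thus at most
$$\prod_i\exp\Big(-\frac{(1+\eta)^2(1-\eta/10)}{1+\eta/10}|T_i|L\Big)\le\prod_ie^{-(1+\eta)|T_i|L}.$$

There are at most $e^{2N+O(k)}$ choices for $y_0$, and $e^{O(k)}$ choices for the sizes $|T_i|$. Given the earlier choices, there are at most $e^{|T_i|L+O(k)}$ choices for $(T_i,T_i',y_i)$, by (2) and $|W_i|=O(k)$. A chain of length $M$ therefore exists with probability at most
$$\exp\big(2N+O(k)-M\eta t_0L\big)\le e^{-8N+O(k)}.$$

Outside this event, the construction stops before step $M$ in every cluster. It yields a set $W$ of size $O(k)$ outside which each member has fewer than $t_0$ nonzero coordinates. By (2), the cluster has at most $e^{t_0L+O(k)}\le e^{11\kappa N/\eta}$ members. ∎

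#### 3.2.2 Proof of Lemma 5

The support $S$ of $y$ satisfies $|S|\ge\eta^2k/\mu^2\ge2\kappa k$. If $y$ is frozen, at least half of its local fields exceed 1, so $\sum_ju_j(y)^2\ge|S|/2$. By (5), this has probability at most
$$\mathbb P\big(\chi^2_{|S|}\ge L|S|/P\big)\le2^{|S|/2}e^{-L|S|/(4P)}\le e^{-c_0N}.\qquad∎$$

#### 3.2.3 Proof of Lemma 6

Let $u$ be the vector of local fields of $y$ under $G$. Under $G'$ this vector is $\bar u+\zeta$, where $\bar u=(1-\delta)u$. The vector $\zeta$ is centered Gaussian and independent of $G$, and by (5) its covariance is at most $(P\delta/L)I$.

If $u_j\notin[1,3]$, then $\phi(\bar u_j)=\phi(u_j)$. Otherwise $\phi(\bar u_j)\le\phi(u_j)+3\delta|\phi'(u_j)|+C_\eta\delta^2$. By Cauchy–Schwarz, $\sum_j|\phi'(u_j)|\le C_\eta\sqrt{k\Psi_y(G)}\le C_\eta\sqrt\kappa\,k$. Since $\delta\to0$,
$$\sum_j\phi(\bar u_j)\le\Psi_y(G)+C_\eta\sqrt\kappa\,\delta k\le2\kappa k.$$
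In particular $\sum_j\phi'(\bar u_j)^2\le C_\eta\kappa k$. A second Taylor expansion gives
$$\Psi_y(G')-\Psi_y(G)\le C_\eta\sqrt\kappa\,\delta k+\sum_j\phi'(\bar u_j)\zeta_j+C_\eta\|\zeta\|^2.$$
The two random terms satisfy
$$\mathbb E\exp\Big(2\beta L\sum_j\phi'(\bar u_j)\zeta_j\Big)\le e^{C_\eta\kappa\delta N},\qquad\mathbb E\exp\big(2\beta LC_\eta\|\zeta\|^2\big)\le(1-O(\delta))^{-k}=e^{o(\delta N)}.$$
By Cauchy–Schwarz, the expectation in the lemma is at most $e^{C_\eta\sqrt\kappa\,\delta N}$. Neither $C_\eta$ nor $c_0$ depends on $\kappa$, so the claim holds for small $\kappa$. ∎

## 4 General setting

We now prove Theorem 2 by extracting a core, in a stable way, from any output that violates it.

### 4.1 General outline

Let $\mathcal A$ be stable at noise level $\delta$, and write $z=\mathcal A(G,\omega)$. Projection on the unit ball preserves stability and does not increase the distance to any point of $\mathcal X_\mu$. So we assume $\|z\|\le1$. We take $\varepsilon_0=\eta^2$, with $\eta$ chosen below.

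Draw independent uniform variables $\vartheta\in[0,1]$ and $\tau_0,\tau_1,\ldots\in[1+2\eta,1+3\eta]$. We first round $z$ to
$$y^0_j=\mathrm{sign}(z_j)\,\frac\eta{\sqrt k}\Big\lfloor\big(\eta^{-1}\min(\sqrt k|z_j|,\mu)-\vartheta\big)_+\Big\rfloor.$$
This clips $z_j$ at magnitude $\mu/\sqrt k$ and then moves it towards zero by at most $2\eta/\sqrt k$. The result vanishes unless $|z_j|\ge\eta/\sqrt k$. Consequently, if $\|z-x\|\le\eta^2$ for some $x\in\mathcal X_\mu$, then
$$|\mathrm{supp}\,y^0|\le(1+\eta^2)k,\qquad y^0\in\mathcal Y_0,\qquad\|y^0-x\|\le3\eta.\tag{9}$$

We then peel. Let $k_0=\lfloor\kappa k/4\rfloor$ and
$$J_r=\{j\in\mathrm{supp}\,y^r:\ u_j(y^r)<\tau_r\}.$$
Let $T_r$ consist of the $k_0$ smallest indices of $J_r$, or of all of $J_r$ if it has fewer elements. Obtain $y^{r+1}$ from $y^r$ by setting the coordinates in $T_r$ to zero. Let $r_*$ be the first $r$ for which $\|y^r\|<2\eta$ or $|J_r|<k_0$. Under (9) we have $r_*\le10/\kappa$.

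The next two lemmas are proved in Section 4.2.

**Lemma 7.** *Whp the following holds for all $z$ in the unit ball, all values of $\vartheta$ and $(\tau_r)$, and all $x\in\mathcal X_\mu$ with $\|z-x\|\le\eta^2$. If $\|y^{r_*}\|<2\eta$, then*
$$H(x)\le(\Gamma(x)+C\sqrt\eta)\sqrt{2N}.$$

**Lemma 8.** *Consider deterministic sequences $G,G',z,z'$ with $\|G\|_\star=O(\sqrt N)$ and $\|G-G'\|_\star=o(\sqrt N)$. Suppose that $z,z'$ lie in the unit ball, that $\|z-z'\|=o(1)$, and that $z$ is within $\eta^2$ of $\mathcal X_\mu$. Peel $(G,z)$ and $(G',z')$ with the same $\vartheta$ and $(\tau_r)$. Whp over these variables, for all $r\le10/\kappa$ with $\|y^r\|\ge2\eta$,*
$$d(y^r,y'^r)=o(k)\qquad\text{and}\qquad|J_r\triangle J'_r|=o(k).$$

*Proof of Theorem 2.* Choose $\eta$ so that $C\sqrt\eta\le\varepsilon$ in Lemma 7, and then choose $\kappa$ as in Section 3. Let $\mathcal E$ be the event that some $x\in\mathcal X_\mu$ within $\eta^2$ of $z$ has $H(x)>(\Gamma(x)+\varepsilon)\sqrt{2N}$. We discard events of probability $o(1)$ as we go.

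On $\mathcal E$, Lemma 7 forces $\|y^{r_*}\|\ge2\eta$, and hence $|J_{r_*}|<k_0$. We have $\phi(u_j(y^{r_*}))=0$ for $j\notin J_{r_*}$, so $y^{r_*}$ is a core for $G$.

Put $z'=\mathcal A(G',\omega)$. By Proposition 1, $\|G-G'\|_\star\le\delta\|G\|_\star+\sqrt{2\delta}\|\tilde G\|_\star=o(\sqrt N)$. By stability, $\|z-z'\|=o(1)$. Lemma 8 therefore applies. Together with (9), it shows that $y'^{r_*}$ lies in $\mathcal Y$, is adjacent to $y^{r_*}$, and satisfies
$$\Psi_{y'^{r_*}}(G')\le|J'_{r_*}|\le k_0+o(k)\le\kappa k/2.$$
We conclude that
$$\mathbb P(\mathcal E)\le o(1)+\sum_{r\le10/\kappa}\mathbb P\big(y^r\text{ and }y'^r\text{ are adjacent cores for }G\text{ and }G'\text{ respectively}\big).$$
Condition on $\omega$, $\vartheta$ and $(\tau_r)$. For each fixed $r$ we then have $y^r=Y(G)$ and $y'^r=Y(G')$ for a single measurable map $Y$. By Proposition 3, each of the boundedly many terms is $o(1)$. ∎

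### 4.2 Auxiliary results

#### 4.2.1 Proof of Lemma 7

We first bound the Taylor remainders uniformly. Fix a deterministic chain $y^0,\dots,y^m$ with $y^0\in\mathcal Y_0$ and $m\le10/\kappa$, in which step $r$ erases a set $T_r$ of at most $\kappa k$ nonzero coordinates. Put
$$E_r=H(y^r)-H(y^{r+1})-\langle\nabla H(y^r),y^r-y^{r+1}\rangle.$$
This is a centered Gaussian variable of variance at most $C\|y^r-y^{r+1}\|^4$. It involves only entries of $G$ with all indices in $\mathrm{supp}\,y^r$ and at least one in $T_r$. Hence the $E_r$ are independent.

We have $\|y^r-y^{r+1}\|^2\le\mu^2\kappa$ and $\sum_r\|y^r-y^{r+1}\|^2\le1$. So $\sum_rE_r$ has variance at most $C\kappa$. There are at most $e^{2N+O(k)}$ chains. Thus whp $|\sum_rE_r|\le C\sqrt{\kappa N}$ for all of them. We also assume $\|G\|_\star\le C\sqrt N$.

Now suppose that $\|y^{r_*}\|<2\eta$. By (3) and (9), both $|H(x)-H(y^0)|$ and $|H(y^{r_*})|$ are at most $C\eta\sqrt N$. Each erased coordinate has local field at most $1+3\eta$ when it is erased. Also $\sum_j|y_j^0-x_j|\le C\eta\sqrt k$ and $\kappa\le\eta$. Summing over the steps gives
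$$H(x)\le(1+3\eta)\sqrt{2L}\sum_{r<r_*}\sum_{j\in T_r}|x_j|\sqrt{\xi'(\|y^r\|^2)}+C\sqrt{\eta N}.\tag{10}$$

Let $U_r=\mathrm{supp}\,y^r$. Order the coordinates by listing first $U_{r_*}$, then $T_{r_*-1},\dots,T_0$, and then all others. Cut $[0,1]$ into consecutive intervals $I_j$ of lengths $x_j^2$ in this order. Let $\tilde v=1/(\sqrt k|x_j|)$ on $I_j$ when $x_j\neq0$.

For $j\in T_r$, the interval $I_j$ lies between $\|x_{U_{r+1}}\|^2$ and $\|x_{U_r}\|^2$. By (9), all its points are within $6\eta+\mu^2\kappa$ of $\|y^r\|^2$. Therefore $\sqrt{\xi'(\|y^r\|^2)}\le\sqrt{\xi'(q)}+C\sqrt\eta$ for $q\in I_j$. Since $\sum_j|x_j|\le\sqrt k$, the double sum in (10) is at most
$$\sqrt k\Big(\int_0^1\tilde v\sqrt{\xi'}+C\sqrt\eta\Big).$$
The function $v_x$ is the nondecreasing rearrangement of $\tilde v$, and $\sqrt{\xi'}$ is nondecreasing. By the rearrangement inequality, the integral is at most $\Gamma(x)$. As $\Gamma(x)\le1$, the lemma follows from (10). ∎

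#### 4.2.2 Proof of Lemma 8

The vectors $y^0$ and $y'^0$ can differ only where $\max(|z_j|,|z_j'|)\ge\eta/\sqrt k$. There are at most $2k/\eta^2$ such coordinates. At each of them they differ with probability at most $\sqrt k|z_j-z_j'|/\eta$ over $\vartheta$. By Cauchy–Schwarz, $\mathbb E\,d(y^0,y'^0)=O(k\|z-z'\|)=o(k)$.

Suppose that $d(y^r,y'^r)=o(k)$ and $\|y^r\|\ge2\eta$. The entries are bounded by $\mu/\sqrt k$, so $\|y^r-y'^r\|=o(1)$. By (9), the two supports together have at most $4k$ elements.

Let $I$ be the set of coordinates where $y^r$ and $y'^r$ are equal and nonzero, and let $u_j,u_j'$ be the local fields in the two runs. The function $\xi'$ is Lipschitz and bounded below on $[\eta^2,1]$. Applying (3) to $G$ and to $G-G'$ therefore gives
$$\sum_{j\in I}(u_j-u_j')^2=o(N/L)=o(k).$$
The threshold $\tau_r$ is independent of these fields. It separates $u_j$ from $u_j'$ with probability at most $|u_j-u_j'|/\eta$. Hence
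$$\mathbb E_{\tau_r}|J_r\triangle J_r'|\le d(y^r,y'^r)+\eta^{-1}\sum_{j\in I}|u_j-u_j'|=o(k).$$

Adding or removing one element of $J_r$ changes $T_r$ by at most two elements. Thus
$$d(y^{r+1},y'^{r+1})\le d(y^r,y'^r)+2|J_r\triangle J_r'|.$$
The norms $\|y^r\|$ are nonincreasing and the number of steps is bounded. Markov's inequality and induction on $r$ complete the proof. ∎
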